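# The limits of model-free inference on lagged dependence: extremes and waiting times

Claude

*Autonomous unpublished manuscript*

## Abstract

Waiting times between extremes have been proposed as a model-free way to learn whether events at one site foreshadow events at another. We ask how much any model-free method can learn about this. The null hypothesis is that the past of one discrete-time series is independent of the future of the other. A test is model-free if it holds its level under every jointly stationary process satisfying this hypothesis.

For every stationary alternative we construct a null process with the same two marginal processes, against which the likelihood ratio of the whole sample is at most the running *maximum* of a past–future likelihood ratio $L$. Against any ergodic alternative, the best model-free power at level $\alpha$ converges to $\min\{1,\alpha\operatorname{ess\,sup}L\}$. A consistent test therefore exists exactly when there are rare past and future events whose joint probability exceeds its value under independence by an unbounded factor.

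We then construct a model-free test from waiting times between exceedances. In three classes of alternatives the smallest attainable $p$-value is $n^{-\kappa+o(1)}$, and this one test attains the exponent. For rapidly mixing processes with continuous margins that are asymptotically dependent at a positive lag, $\kappa=1$. For Gaussian processes with a smooth nonsingular spectral density, $\kappa$ is the first canonical correlation between the past of one series and the future of the other. For independent lagged pairs whose density has a continuous gauge function, $1+\kappa$ is the $\ell_1$ radius of the limit set on Laplace margins.

## 1 Introduction

Suppose that a process $W(x,t)$ is observed at two sites at times $1,\dots,n$, and write $X_t=W(x_1,t)$ and $Y_t=W(x_2,t)$. The sites might be weather stations, assets or neurons. One often wants to know whether events at $x_1$ are informative about later events at $x_2$, without having to model either series.

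Johndrow and Wolpert (2015) proposed comparing the wait for an exceedance at $x_2$ that follows one at $x_1$ with the wait from an arbitrary time. The comparison is sensitive to the order of the sites and needs neither a fitted model nor a marginal transformation. Their tests of mean waiting times are calibrated by a central limit theorem, and they leave the choice of threshold open. Their proposal raises three questions. Can the comparison be made valid under stationarity alone? How strong can the resulting evidence be? Is anything lost by looking only at extremes?

Here we answer these questions. For independent observations the likelihood ratio of a sample is a product, and evidence accumulates exponentially fast. Our main result is that, when the null hypothesis allows arbitrary stationary serial dependence, the product is replaced by a maximum. The evidence that the past of $X$ and the future of $Y$ are dependent is bounded by the most surprising single moment in the record. This holds for every test and every stationary alternative, even if the laws of both individual series are known. Extreme value theory thus enters as a consequence of asking for model-free validity.

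The bound is sharp in two senses. At a fixed level it gives the exact limiting power against every ergodic alternative. At levels tending to zero it gives, together with an elementary bound of order $1/n$, the exact polynomial rate in the three classes of Section 4. These are rapidly mixing asymptotically dependent processes, regular Gaussian processes, and lagged pairs with a regular limit set. In each class a waiting time statistic attains the rate. For example, if $(X_t,Y_{t+1})$ are independent Gaussian pairs with correlation $\rho\in(0,1)$, the best model-free $p$-value is $n^{-\rho+o(1)}$. The exponent is then the tail dependence coefficient $\bar\chi$ of Coles et al. (1999).

There is a large literature on serial extremal dependence. Inference from inter-exceedance times (Ferro and Segers, 2003) and from the extremogram (Davis and Mikosch, 2009) is asymptotic and relies on mixing conditions. Direction has been studied through causal tail coefficients, under structural assumptions on the series (Bodik et al., 2024; Bodik and Pasche, 2024).

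The closest work under stationarity alone concerns independence of the two *entire* series. The shift tests of Harris (2020) and Yuan and Shou (2024) are valid in finite samples for that hypothesis. Ryabko (2017) and Yao (2026) show that it cannot be tested consistently against all ergodic alternatives. Yao and Zhou (2026) obtain consistency when the series share no nontrivial eigenvalue. That hypothesis is symmetric in the sites, so rejecting it says nothing about temporal order. For general hypotheses on finite alphabets, Ryabko (2012) characterizes consistent testability through ergodic decompositions, and his obstruction is the qualitative precursor of our fixed-level bound. We know of no earlier power envelope or optimal rate for the ordered hypothesis considered here.

## 2 Testing based on waiting times

### 2.1 Basic hypothesis

Throughout, $(X_t,Y_t)_{t\in\mathbb Z}$ is a stationary sequence in $\mathbb R^2$, and $T$ is the shift on its path space. Put
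$$
\mathcal F^-=\sigma(X_t:t\le0),\qquad \mathcal F^+=\sigma(Y_t:t\ge1).
$$
Let $\mathcal H_0$ be the set of stationary laws under which $\mathcal F^-$ and $\mathcal F^+$ are independent. Either series may have any stationary law under $\mathcal H_0$, and the two need not be independent. For example, $Y$ may be iid and $X_t$ any fixed function of $(Y_t,Y_{t-1},\dots)$.

This is the hypothesis behind the comparison of waiting times. Take $A\in\mathcal F^-$ and $B\in\mathcal F^+$ of positive probability. Say that an event occurs at $x_1$ at time $t$ if $T^t\omega\in A$, and at $x_2$ at time $t$ if $T^{t-1}\omega\in B$. Let $V_1,V_2$ be the first positive event times at the two sites, and let $Z$ be the wait from $V_1$ to the next strictly later event at $x_2$. Johndrow and Wolpert measure the distance between the laws of $Z$ and $V_2$ for $A=\{X_0>y_1\}$ and $B=\{Y_1>y_2\}$. Proofs of all results are in the Appendix.

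**Proposition 2.1 (The waiting time hypothesis).** *An ergodic law belongs to $\mathcal H_0$ if and only if $Z$ and $V_2$ have the same distribution for all such $A$ and $B$.*

A test is a measurable function $\phi$ of $(X_t,Y_t)_{1\le t\le n}$ with values in $[0,1]$. It is *model-free of level $\alpha$* if $\mathsf E_P\phi\le\alpha$ for every $P\in\mathcal H_0$. We write $\operatorname{pow}_n(\alpha,Q)$ for the supremum of $\mathsf E_Q\phi$ over these tests.

The strong mixing coefficient at lag $k$ is the supremum of $|Q(E\cap E')-Q(E)Q(E')|$, where $E$ depends on both series up to time $0$ and $E'$ on both series from time $k$ on. We call $Q$ *rapidly mixing* if these coefficients decay faster than every power of $k$. Assuming mixing under the null, without a known rate, does not enlarge the class of valid tests.

**Proposition 2.2 (Mixing at an unknown rate).** *A test that has level $\alpha$ under every law in $\mathcal H_0$ with exponentially decaying strong mixing coefficients is model-free of level $\alpha$.*

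### 2.2 Procedure: moving thresholds and their waiting times

Ranks computed from the whole sample can mislead. Let $Y$ be iid and let $X_t$ be the time since $Y$ last exceeded a high level. Then $\mathcal H_0$ holds, yet the largest $X_t$ in the record is followed immediately by an exceedance of $Y$, unless it falls at the end of the record. We therefore let thresholds at $x_1$ look only backward and thresholds at $x_2$ only forward.

Let $n\ge6$ and $m=\lfloor n/6\rfloor$. For $1\le r\le m$, let
$$
\mathcal M_r^+=\big\{t:\ \#\{1\le s\le m:\ Y_{t+s}\ge Y_t\}<r\big\}
$$
be the set of times at which $Y$ exceeds the $r$th largest of its next $m$ values. Let $\tau_r^+(t)$ be the wait from $t$ to the $r$th later element of $\mathcal M_r^+$, and set
$$
g_r(t)=\mathbf 1\{t\in\mathcal M_r^+\}\,\frac{\tau_r^+(t)\wedge m}{r}.
$$
Each exceedance is thus weighted by a truncated mean of the next $r$ waiting times. Define $f_r(t)$ from $X$ in the same way, with time reversed. Then $f_r(t)$ depends on $X_{t-2m},\dots,X_t$, and $g_r(t)$ depends on $Y_t,\dots,Y_{t+2m}$.

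We average over thresholds and lags. For $i\ge1$ put $r_i=\lceil m2^{-i}\rceil$ and $w_i=1/\{i(i+1)\}$, and define
$$
f=\sum_{i\ge1}w_if_{r_i},\qquad g=\sum_{i\ge1}w_ig_{r_i},\qquad
S_n=\frac1m\sum_{t=2m+1}^{3m}\ \sum_{h=1}^m w_h\,f(t)\,g(t+h).\tag{1}
$$
The statistic $S_n$ uses only the ranks within each series.

Dependence may be strongest between other tails, or between combinations of several observations. To allow for this, enumerate by $k\ge1$ the pairs of nonzero rational vectors $(u_0,\dots,u_\ell)$ and $(v_0,\dots,v_\ell)$, with $\ell\ge0$. Let $S_n^{(k)}$ be the statistic (1) computed from the filtered series
$$
\sum_iu_iX_{t-i},\qquad \sum_jv_jY_{t+j},\qquad \ell<t\le n-\ell,
$$
with $S_n^{(k)}=0$ if $n-2\ell<6$. Put $\bar S_n=\sum_k2^{-k}S_n^{(k)}$.

**Theorem 2.3 (Validity).** *For every $n\ge6$ and $P\in\mathcal H_0$, we have $\mathsf E_PS_n\le1$ and $\mathsf E_P\bar S_n\le1$. Hence $1/S_n$ and $1/\bar S_n$ are valid $p$-values under $\mathcal H_0$.*

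The proof rests on the recurrence lemma of Kac (1947). In the terminology of Vovk and Wang (2021), both statistics are e-values. The e-value version of the Benjamini–Hochberg procedure (Wang and Ramdas, 2022) therefore controls the false discovery rate over all ordered pairs of sites, whatever the dependence between pairs.

### 2.3 Comparison to the coefficient of tail dependence

Suppose that the marginal distribution functions $F_X,F_Y$ are continuous under $Q$. Put $U_t=1-F_X(X_t)$, $U_t'=1-F_Y(Y_t)$ and
$$
C_h(p,q)=Q(U_0<p,\ U'_h<q).
$$
Following Wadsworth and Tawn (2013), we allow the two thresholds to rise at different speeds. Define
$$
\lambda_h(a,b)=\limsup_{s\to\infty}\frac{-\log C_h(s^{-a},s^{-b})}{\log s},\qquad
\bar\chi^*=\sup_{h\ge1,\ a,b>0}\frac{a+b}{\lambda_h(a,b)}-1 .
$$
When the coefficient $\eta$ of Ledford and Tawn (1996) exists at lag $h$, we have $\lambda_h(1,1)=1/\eta$. Thus $\bar\chi^*$ is at least $\bar\chi=2\eta-1$.

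**Theorem 2.4 (Power of the waiting time statistic).** *Let $Q$ be stationary with continuous margins and $\bar\chi^*>0$.*

1. *If $Q$ is ergodic, then $S_n\to\infty$ in probability.*
2. *If $Q$ is rapidly mixing, then $Q(S_n\ge n^c)\to1$ for every $c<\bar\chi^*$.*

Asymptotic dependence is not needed: a coefficient $\eta>1/2$ at one positive lag is enough. The statistic does not need to know the lag, the margins or the thresholds.

## 3 Limits on model-free evidence

### 3.1 The past–future likelihood ratio

Fix a stationary law $Q$. Let $\Pi$ be the law under which $X$ and $Y$ are independent, each with its law under $Q$. On $\mathcal G=\mathcal F^-\vee\mathcal F^+$, let $\theta$ be the density with respect to $Q$ of the absolutely continuous part of $\Pi$. Set
$$
L=1/\theta\in(0,\infty],\qquad L_n^*=\max_{0\le t\le n}L\circ T^t .
$$
Thus $L=dQ/d\Pi$ on $\mathcal G$ whenever this density exists. If the pairs $(X_t,Y_{t+1})$ are iid with a copula density, then $L$ is that density evaluated at the pair $(X_0,Y_1)$.

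Two features of $L$ matter:
$$
\psi=\operatorname*{ess\,sup}_Q L,\qquad \xi=\inf\{z>0:\ \mathsf E_QL^{1/z}<\infty\},
$$
where $\inf\emptyset=\infty$. If $L$ has a regularly varying tail of negative index, then $\xi$ is its extreme value index.

### 3.2 Main results

**Theorem 3.1 (The likelihood ratio is at most a maximum).** *For every stationary law $Q$ there is a law $P\in\mathcal H_0$, under which each of the processes $X$ and $Y$ has the same law as under $Q$, such that*
$$
\mathsf E_Q\!\left[\frac{\phi}{L_n^*}\right]\le\mathsf E_P\,\phi\tag{2}
$$
*for every $n$ and every nonnegative measurable function $\phi$ of $(X_t,Y_t)_{1\le t\le n}$.*

One null process serves for all sample sizes. It carries a hidden random ceiling, and it copies the dynamics of $Q$ for as long as $L$ stays below that ceiling.

**Corollary 3.2 (Bounds on power).** *For every stationary $Q$, every $n$ and every $M>0$,*
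$$
\operatorname{pow}_n(\alpha,Q)\le\min\big\{\alpha M+Q(L_n^*>M),\ 4n\alpha\big\}.\tag{3}
$$
*In particular, $\operatorname{pow}_n(n^{-c},Q)\to0$ for every $c>\min\{1,\xi\}$.*

At a fixed level the first bound is asymptotically exact, with no condition on the margins or on mixing.

**Theorem 3.3 (Power envelope).** *Let $Q$ be stationary and ergodic, and let $0<\alpha<1$. Then*
$$
\psi=\sup\left\{\frac{Q(A\cap B)}{Q(A)Q(B)}:\ A\in\mathcal F^-,\ B\in\mathcal F^+,\ Q(A)Q(B)>0\right\},\tag{4}
$$
*and*
$$
\lim_{n\to\infty}\operatorname{pow}_n(\alpha,Q)=\sup_n\operatorname{pow}_n(\alpha,Q)=\min\{1,\alpha\psi\}.
$$
*In particular, model-free tests with power tending to one against $Q$ exist at every level if and only if $\psi=\infty$.*

The right side of (4) is the dependence coefficient $\psi^*$ of the two $\sigma$-fields (Bradley, 2005). The tests that approach the envelope are built from waiting times between occurrences of $A$ and of $B$. The ratio in (4) is at most $1/\max\{Q(A),Q(B)\}$, so it can be large only when both events are rare.

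A simple case shows the mechanism. Let $X$ consist of iid random signs and let $Y_{t+1}=X_t$. Then $\psi=2$, and no model-free test has power above $2\alpha$. Indeed, the process $Y_{t+1}=\epsilon X_t$, with a single independent random sign $\epsilon$, belongs to $\mathcal H_0$.

Theorem 3.3 also shows that a fixed threshold does not suffice in general.

**Corollary 3.4 (Fixed thresholds).** *Let the pairs $(X_t,Y_{t+1})$ be iid under $Q$. At each site, divide the line into finitely many fixed intervals, each of probability at least $p$. A model-free test of level $\alpha$ that uses only the intervals in which the observations fall has power at most $\alpha/p$, for every $n$.*

For example, with cuts at the population median and 90% quantile, the power at level $0.001$ never exceeds $0.01$.

## 4 Applications

We say that $Q$ has *evidence exponent* $\kappa\ge0$ if
$$
\operatorname{pow}_n(n^{-c},Q)\to1\quad\text{for }0<c<\kappa,\qquad
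\operatorname{pow}_n(n^{-c},Q)\to0\quad\text{for }c>\kappa .
$$
The statistic $\bar S_n$ *attains* the exponent if $Q(\bar S_n\ge n^c)\to1$ for $0<c<\kappa$. For a rapidly mixing law with continuous margins, Theorem 2.4 and Corollary 3.2 place the transition between $\bar\chi^*$ and $\min\{1,\xi\}$. We now locate it exactly in three classes. The models describe only the alternative, and the null is always the whole of $\mathcal H_0$.

### 4.1 Asymptotic dependence and max-stable processes

**Theorem 4.1 (Asymptotic dependence).**

1. *Let $Q$ be rapidly mixing with continuous margins, and suppose that $\liminf_{p\downarrow0}C_h(p,p)/p>0$ for some $h\ge1$. Then $\kappa=1$, and both $S_n$ and $\bar S_n$ attain it.*
2. *Let $Q$ be stationary, ergodic and max-stable with unit Fréchet margins. Then either $Q\in\mathcal H_0$, or $S_n\to\infty$ in probability. In the second case, part 1 applies if $Q$ is rapidly mixing.*
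3. *Part 1 applies to the max-stable velocity process of Johndrow and Wolpert (2015) with Gaussian kernel, sampled at integer times at any two sites.*

Thus waiting times detect every departure from $\mathcal H_0$ among ergodic max-stable processes, including those with long memory.

### 4.2 Gaussian processes

**Theorem 4.2 (Gaussian processes).** *Let $Q$ be stationary and Gaussian, with an infinitely differentiable and everywhere positive definite spectral density matrix. Let*
$$
\rho=\sup\ \operatorname{Corr}\Big(\sum_{i\ge0}u_iX_{-i},\ \sum_{j\ge0}v_jY_{1+j}\Big),
$$
*where the supremum is over nonzero finite linear combinations. Then $\kappa=\rho<1$, and $\bar S_n$ attains it.*

This covers every causal, invertible Gaussian vector ARMA process with nonsingular innovations. No model-free test based on sample covariances, or on anything else, has a better exponent than the waiting time test.

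### 4.3 Lagged pairs with a limit set

Transform a pair to standard Laplace margins, and suppose that it then has a bounded density $\varphi$. We say that it has *gauge function* $G$ if
$$
-s^{-1}\log\varphi(sz)\to G(z)\quad\text{as }s\to\infty,\text{ uniformly on }\|z\|_1=1,\tag{5}
$$
where $G$ is continuous, homogeneous of degree one and positive away from the origin. The set $\{G\le1\}$ is the *limit set* of geometric extreme value theory (Nolde and Wadsworth, 2022).

**Theorem 4.3 (Limit sets).** *Suppose that, for some $h\ge1$, the pairs $(X_t,Y_{t+h})$ are iid with continuous margins and gauge function $G$. Then*
$$
\kappa=\max\{\|z\|_1:\ G(z)\le1\}-1,
$$
*and $\bar S_n$ attains it.*

When the maximum lies on the positive diagonal, $\kappa=2/\lambda_h(1,1)-1$, which is $\bar\chi$. That coefficient is then the exact rate at which model-free evidence can be collected.

## 5 Discussion

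Under stationarity alone, the evidence that one series foreshadows another is bounded by a sample maximum. It grows at most polynomially, and it grows without bound only through rare events. In the three classes of Section 4, waiting times between extremes, after linear filtering where needed, lose nothing in the exponent. The results also bear on threshold choice. Fixed thresholds can cap the power, while the optimal rate comes from levels so high that only a small power of $n$ joint exceedances is guaranteed.

Rejecting $\mathcal H_0$ shows that the past at $x_1$ is informative about the future at $x_2$. It does not establish Granger causality, since the past at $x_2$ is not conditioned on, and both orderings of a pair may be rejected. We have not optimized constants or logarithmic factors, and $S_n$ is likely to be conservative in short records. Outside the classes of Section 4, we do not know when the exponent equals $\min\{1,\xi\}$. Unknown margins may carry a further cost if the large values of $L$ are not concentrated on products of past and future events.

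# Appendix

## A Proof of Propositions 2.1 and 2.2

### A.1 Proof of Proposition 2.1

Let $Q\in\mathcal H_0$. By ergodicity, $V_1<\infty$ almost surely. The event $\{V_1=s\}$ depends on $(X_t)_{t\le s}$. On this event $Z=V_2\circ T^s$, which depends on $(Y_t)_{t>s}$ and has the law of $V_2$. Summing over $s$ shows that $Z$ has the law of $V_2$.

For the converse, write $E_t=T^{-t}E$ for any event $E$. Let $D\in\mathcal F^-$ satisfy $D\cap D_1=\emptyset$, and take $A=D^c$. Then $V_1=1$ off $D_1$ and $V_1=2$ on $D_1$. Hence
$$
Q(Z=1)=Q(D_1^c\cap B_1)+Q(D_1\cap B_2)=Q(B)-Q(D\cap B)+Q(D\cap B_1).
$$
Since $Q(V_2=1)=Q(B)$, it follows that
$$
Q(D\cap B)=Q(D\cap B_1)\qquad\text{for all }B\in\mathcal F^+.\tag{6}
$$

For $k\ge0$ and rational $c$, each of the sets $\{X_{-k-1}\le c<X_{-k}\}$ and $\{X_{-k}\le c<X_{-k-1}\}$ is disjoint from its own shift. These countably many sets cover all paths on which the past of $X$ is not constant. If that past is constant with positive probability, ergodicity makes $X$ nonrandom, and there is nothing to prove. Otherwise, countable additivity extends (6) to every $D\in\mathcal F^-$.

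Since $B_1\in\mathcal F^+$, iteration gives $Q(D\cap B)=Q(D\cap B_k)$ for all $k\ge1$. Averaging over $k$ and using ergodicity gives $Q(D\cap B)=Q(D)Q(B)$. ∎

### A.2 Proof of Proposition 2.2

Take $P\in\mathcal H_0$ and iid Bernoulli$(\varepsilon)$ variables $\zeta_t$. Cut the time axis between $t$ and $t+1$ whenever $\zeta_t=1$, and fill the resulting blocks with independent segments drawn from $P$. Call the resulting stationary law $P_\varepsilon$.

Given $\zeta$, the past of $X$ and the future of $Y$ are independent. Their conditional laws depend only on $(\zeta_t)_{t<0}$ and $(\zeta_t)_{t>0}$, respectively. They are therefore independent unconditionally, so $P_\varepsilon\in\mathcal H_0$.

Similarly, given that there is a cut between times $0$ and $k$, the bivariate process up to $0$ and the bivariate process from $k$ on are independent, with their unconditional laws. The mixing coefficient at lag $k$ is thus at most $(1-\varepsilon)^k$. Considering the event that no cut falls inside the sample, we obtain
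$$
\alpha\ge\mathsf E_{P_\varepsilon}\phi\ge(1-\varepsilon)^{n-1}\mathsf E_P\phi .
$$
Let $\varepsilon\downarrow0$. ∎

## B Proof of Theorems 2.3 and 2.4

### B.1 Proof of Theorem 2.3

We use the following form of Kac's lemma.

**Lemma B.1.** *Let $\mathcal M$ be a stationary random subset of $\mathbb Z$, and let $\tau_r$ be its $r$th positive element, or $\infty$ if there is none. Then $\mathsf E[\mathbf 1\{0\in\mathcal M\}\tau_r]\le r$.*

*Proof.* By stationarity, the expectation equals
$$
\sum_{j\ge0}\mathsf P\big(0\in\mathcal M,\ |\mathcal M\cap(0,j]|<r\big)
=\mathsf E\sum_{j\ge0}\mathbf 1\big\{-j\in\mathcal M,\ |\mathcal M\cap(-j,0]|<r\big\}.
$$
The last sum counts at most the $r$ largest nonpositive elements of $\mathcal M$. ∎

The set $\mathcal M_r^+$ is stationary, so $\mathsf E_Pg_r(t)\le1$. Likewise $\mathsf E_Pf_r(t)\le1$. Under $\mathcal H_0$, the variables $f(t)$ and $g(t+h)$ are independent for $h\ge1$. Since $\sum_iw_i=1$, we obtain $\mathsf E_PS_n\le1$.

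The filters look backward in $X$ and forward in $Y$, so every filtered pair again satisfies $\mathcal H_0$. Hence $\mathsf E_P\bar S_n\le1$. The last assertion is Markov's inequality. ∎

### B.2 Proof of Theorem 2.4

**Lemma B.2.** *Let $Q$ have continuous margins, fix $h\ge1$, and let $p=p_n$ and $q=q_n$ lie in $(0,1/10]$. Suppose that either*

*(a) $Q$ is ergodic, $p$ and $q$ are constant, and $C_h(p,q)>0$; or*

*(b) $Q$ is rapidly mixing, and $C_h(p,q)\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

*Then, with probability tending to one,*
$$
S_n\ge\frac{w_h\,C_h(p,q)}{3000\,pq\,\log_2^2(1/p)\log_2^2(1/q)}.\tag{7}
$$

*Proof.* Let $E$ be any of the five events
$$
\{U_0<p\},\quad\{U_0<10p\},\quad\{U_0'<q\},\quad\{U_0'<10q\},\quad\{U_0<p,\ U_h'<q\}.
$$
For an integer interval $J$, put $N(J)=\sum_{t\in J}\mathbf 1_E\circ T^t$. We claim that, with probability tending to one,
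$$
\big|N(J)-|J|\,Q(E)\big|\le mQ(E)/20\qquad\text{for all intervals }J\subset[1,n].\tag{8}
$$

In case (a), this follows from the ergodic theorem. In case (b), bound the covariances at lags up to $n^{\varepsilon/2}$ by $Q(E)$, and the others by the mixing coefficients. This gives
$$
\operatorname{Var}N(J)=O\big(n^{1+\varepsilon/2}Q(E)+1\big)=o\big(n^2Q(E)^2\big),
$$
because $Q(E)\ge n^{-1+\varepsilon}$. Apply Chebyshev's inequality to the intervals $[1,\lfloor kn/K\rfloor]$, $1\le k\le K$, for a large fixed $K$. Monotonicity of $N([1,t])$ in $t$ then gives (8).

Assume now that (8) holds for all five events. Choose $j\ge1$ with $2q\le2^{-j}<4q$, and put $r=r_j$. Then $w_j\ge1/\log_2^2(1/q)$. Since $mq\to\infty$, we also have $2mq\le r\le5mq$ for large $n$. Three facts follow for intervals within $[1,n]$.

- An interval of length $m$ contains at most $1.05mq<r$ times with $U'_t<q$. So every $t\in[1,n-m]$ with $U_t'<q$ lies in $\mathcal M_r^+$.
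- An interval of length $m$ contains at least $9.5mq\ge r$ times with $U_t'<10q$. So every $t\in\mathcal M_r^+\cap[1,n-m]$ has $U_t'<10q$.
- An interval of length at most $m/10$ contains at most $1.5mq<r$ times with $U'_t<10q$. With the previous fact, this gives $\tau_r^+(t)\ge m/10$ for $1\le t\le4m$.

Consequently $g(t)\ge w_j/(50q)$ whenever $1\le t\le4m$ and $U_t'<q$. By symmetry, $f(t)\ge1/\{50p\log_2^2(1/p)\}$ whenever $2m<t\le3m$ and $U_t<p$. By (8), at least $0.95mC_h(p,q)$ times $t\in(2m,3m]$ satisfy both $U_t<p$ and $U'_{t+h}<q$. Substitution in (1) gives (7). ∎

We now prove Theorem 2.4. It suffices to treat $0<c<\bar\chi^*$. Choose $h,a,b$, a number $\lambda>\lambda_h(a,b)$ and $\varepsilon\in(0,1)$ such that
$$
(1-\varepsilon)\Big(\frac{a+b}{\lambda}-1\Big)>c .
$$
For all large $s$ we have $C_h(s^{-a},s^{-b})\ge s^{-\lambda}$. With $p=s^{-a}$ and $q=s^{-b}$, the right side of (7) is therefore at least a constant multiple of $s^{a+b-\lambda}/\log^4s$.

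For part 1, apply case (a) with $s$ fixed and arbitrarily large. For part 2, apply case (b) with $s=n^{(1-\varepsilon)/\lambda}$. ∎

## C Proof of Theorem 3.1 and Corollary 3.2

### C.1 Proof of Theorem 3.1

We prove a more general statement, which applies to any hypothesis about the law of a window of a stationary process. Let $\Omega$ be the space of real arrays $\omega(i,s)$, with $1\le i\le d$ and $s\in\mathbb Z$, and let $(T\omega)(i,s)=\omega(i,s+1)$. Fix nonempty intervals $I_1,\dots,I_d\subset\mathbb Z$, finite or infinite. Let $\mathcal G$ be generated by the coordinates $\omega(i,s)$ with $s\in I_i$.

**Theorem C.1 (Prescribed window laws).** *Let $Q$ and $\Pi$ be any two stationary laws on $\Omega$. Let $\theta$ be the density with respect to $Q|_{\mathcal G}$ of the absolutely continuous part of $\Pi|_{\mathcal G}$. There is a stationary law $P$ with $P|_{\mathcal G}=\Pi|_{\mathcal G}$ such that*
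$$
\mathsf E_P\phi\ge\mathsf E_Q\Big[\phi\,\min_{0\le t\le n}\theta\circ T^t\Big]
$$
*for every $n\ge0$ and every measurable $\phi\ge0$ that depends only on the coordinates $\omega(i,t+s)$ with $s\in I_i$ and $0\le t\le n$.*

The construction combines an auxiliary height variable, as in slice sampling (Neal, 2003), with the gluing of measures along a common marginal (Vorob'ev, 1962).

*Proof.* **The state space.** Fix a finite, nonnegative, $\mathcal G$-measurable version of $\theta$. Fix also $D\in\mathcal G$ with $Q(D)=0$ such that
$$
\Pi(E)=\int_E\theta\,dQ+\Pi(E\cap D),\qquad E\in\mathcal G .
$$
On $\Omega\times[0,\infty)$ define the probability measure
$$
\mu(d\omega,du)=\mathbf 1\{0<u<\theta(\omega)\}\,Q(d\omega)\,du+\mathbf 1_D(\omega)\,\Pi(d\omega)\,\delta_0(du).
$$
Its $\omega$-marginal agrees with $\Pi$ on $\mathcal G$.

Consecutive windows overlap. Describe the overlap by the maps
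$$
e_0(\omega)=\big(\omega(i,s):\ s,s+1\in I_i\big),\qquad e_1(\omega)=e_0(T\omega).
$$
Both maps are $\mathcal G$-measurable. They have the same law under $\Pi$, by stationarity, and hence the same law under $\mu$.

**The transition kernel.** Let $\widehat T(\omega,u)=(T\omega,u)$, and put
$$
C=\{(\omega,u):\ 0<u<\theta(\omega)\wedge\theta(T\omega)\},\qquad C'=\widehat TC .
$$
On both $C$ and $C'$, the measure $\mu$ equals $Q(d\omega)\,du$. Since $Q$ is stationary, $\widehat T$ carries $\mu|_C$ to $\mu|_{C'}$. So the image of $\mu|_C$ under $e_1$ equals the image of $\mu|_{C'}$ under $e_0$.

Subtracting from the common law of $e_0$ and $e_1$, we find that the image of $\mu|_{C^c}$ under $e_1$ equals the image of $\mu|_{(C')^c}$ under $e_0$. Call this common image $\nu$. The spaces are standard Borel, so there is a probability kernel $R$ with
$$
\mu|_{(C')^c}=\int R(z,\cdot)\,\nu(dz),\qquad R(z,\{e_0=z\})=1\quad\text{for $\nu$-almost every }z .
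$$
Define a Markov kernel by
$$
K\big((\omega,u),\cdot\big)=
\begin{cases}\delta_{(T\omega,u)},&(\omega,u)\in C,\\ R(e_1(\omega),\cdot),&(\omega,u)\notin C.\end{cases}
$$
Then $\mu K=\mu|_{C'}+\mu|_{(C')^c}=\mu$. Let $(\omega_t,u_t)_{t\in\mathbb Z}$ be the stationary Markov chain with kernel $K$ and marginal $\mu$.

**The process.** Almost surely, $e_0(\omega_{t+1})=e_1(\omega_t)$ for all $t$. That is, $\omega_{t+1}(i,s)=\omega_t(i,s+1)$ whenever $s,s+1\in I_i$. Because each $I_i$ is a nonempty interval, the formula
$$
\omega'(i,t+s)=\omega_t(i,s),\qquad t\in\mathbb Z,\ s\in I_i,
$$
consistently defines a random element $\omega'$ of $\Omega$. Its law $P$ is stationary. It agrees with $\omega_0$ on the window, so $P|_{\mathcal G}=\Pi|_{\mathcal G}$.

**The inequality.** Consider the event
$$
0<u_0<\min_{0\le t\le n}\theta(T^t\omega_0).
$$
On this event, the first $n$ transitions all start in $C$, so $\omega_t=T^t\omega_0$ for $0\le t\le n$. Hence $\phi(\omega')=\phi(\omega_0)$. Restricting the expectation of $\phi(\omega')$ to this event and integrating out $u_0$ gives the stated inequality. ∎

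To obtain Theorem 3.1, take $d=2$, $I_1=(-\infty,0]$, $I_2=[1,\infty)$ and the product law $\Pi$ of Section 3.1. The identity $P|_{\mathcal G}=\Pi|_{\mathcal G}$ gives $P\in\mathcal H_0$. With stationarity, it also shows that $X$ and $Y$ keep their laws. The windows at times $0,\dots,n$ cover $(X_t)_{t\le n}$ and $(Y_t)_{t\ge1}$, so they cover the data. ∎

### C.2 Proof of Corollary 3.2

Let $\phi$ be model-free of level $\alpha$. By (2),
$$
\mathsf E_Q\phi\le M\,\mathsf E_Q[\phi/L_n^*]+Q(L_n^*>M)\le\alpha M+Q(L_n^*>M).
$$

For the second bound, fix a sequence $z=(x_t,y_t)_{1\le t\le2n}$. Extend both coordinates periodically and give them independent uniform phases. The resulting law lies in $\mathcal H_0$. For each $j=0,\dots,n$, both phases equal $j$ with probability $1/(4n^2)$. Hence
$$
\alpha\ge\frac1{4n^2}\sum_{j=0}^n\phi(z_{j+1},\dots,z_{j+n}).
$$
Averaging over $z$ drawn from $Q$ gives $\mathsf E_Q\phi\le4n\alpha$. This proves (3), and also the last assertion when $c>1$.

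If $c>\xi$, choose $0<c_1<c_2<c$ with $\mathsf E_QL^{1/c_1}<\infty$, and take $M=n^{c_2}$. Then $n^{-c}M\to0$ and
$$
Q(L_n^*>M)\le(n+1)\,n^{-c_2/c_1}\,\mathsf E_QL^{1/c_1}\to0 .
$$
∎

## D Proof of Theorem 3.3 and Corollary 3.4

For $0<c<\infty$, the bound $L\le c$ holds $Q$-almost surely if and only if $Q\le c\,\Pi$ on $\mathcal G$. By the monotone class theorem, the latter holds if and only if
$$
Q(A\cap B)\le c\,Q(A)Q(B)
$$
for all $A\in\mathcal F^-$ and $B\in\mathcal F^+$ that depend on finitely many coordinates. This proves (4), and shows that such events suffice there. If $\psi<\infty$, taking $M=\psi$ in (3) gives $\operatorname{pow}_n(\alpha,Q)\le\alpha\psi$ for every $n$.

For the lower bound, fix $0<c<\psi$. Choose $A$ and $B$, depending on finitely many coordinates, whose ratio in (4) exceeds $c$. Let $\tau_r^-$ be the $r$th positive $t$ with $T^{-t}\omega\in A$, and let $\tau_r^+$ be the $r$th positive $t$ with $T^t\omega\in B$. Put
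$$
H=\Big(\mathbf 1_A\,\frac{\tau_r^-\wedge k}{r}\Big)\Big(\mathbf 1_B\,\frac{\tau_r^+\wedge k}{r}\Big).
$$
The two factors are measurable with respect to $\mathcal F^-$ and $\mathcal F^+$, respectively. By Lemma B.1, $\mathsf E_PH\le1$ for every $P\in\mathcal H_0$.

Under $Q$, the ergodic theorem gives $\tau_r^-/r\to1/Q(A)$ and $\tau_r^+/r\to1/Q(B)$ almost surely. By Fatou's lemma and then monotone convergence, we can fix first $r$ and then $k$ so that $\mathsf E_QH>c$.

The function $H$ is bounded and depends on finitely many coordinates. For large $n$, let $\bar H_n$ be the average of those translates $H\circ T^t$ that are determined by the data. The test $\min\{1,\alpha\bar H_n\}$ is model-free of level $\alpha$. By the ergodic theorem, its power tends to
$$
\min\{1,\alpha\mathsf E_QH\}\ge\min\{1,\alpha c\}.
$$
Letting $c\uparrow\psi$ completes the proof of Theorem 3.3.

For Corollary 3.4, replace each observation by a fixed point of its interval. This does not change the value of the test. For the discretized law, the values of $L$ are the ratios
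$$
\frac{Q(X_0\in I,\ Y_1\in J)}{Q(X_0\in I)\,Q(Y_1\in J)}\le\frac1p ,
$$
where $I$ and $J$ range over the intervals. So $\psi\le1/p$, and Theorem 3.3 applies. ∎

## E Proof of Theorem 4.1

**Part 1.** The hypothesis and the bound $C_h(p,p)\le p$ give $\lambda_h(1,1)=1$, so $\bar\chi^*\ge1$. Apply Theorems 2.3 and 2.4 and Corollary 3.2. The statistic $\bar S_n$ is at least a fixed multiple of $S_n$, so it also attains the exponent.

**Part 2.** By de Haan (1984), a max-stable process with unit Fréchet margins on a countable index set has the law of $(\sup_j u_jk_i(z_j))_i$. Here $(u_j,z_j)$ is a Poisson process with intensity $u^{-2}du\,\nu(dz)$, and the functions $k_i\ge0$ have $\nu$-integral one.

Let $k_{1,t}$ and $k_{2,t}$ represent $X_t$ and $Y_t$, and put $\chi_h=\int k_{1,0}\wedge k_{2,h}\,d\nu$. Then
$$
C_h(p,p)=2p-1+(1-p)^{2-\chi_h}=\chi_hp+O(p^2).
$$
If $\chi_h>0$ for some $h\ge1$, then Theorem 2.4(1) applies, and so does part 1 under rapid mixing.

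Otherwise, stationarity shows that $k_{1,s}\wedge k_{2,t}=0$ almost everywhere for all $s\le0<t$. The past of $X$ and the future of $Y$ then depend on disjoint parts of the Poisson process, so $Q\in\mathcal H_0$.

**Part 3.** The max-stable velocity process is
$$
W(x,t)=\sup_j u_j\,\varphi_{\Lambda_j}\big(x-z_j-v_j(t-\sigma_j)\big)\,\mathbf 1\{\sigma_j\le t<\sigma_j+\tau_j\}.
$$
Here $\varphi_\Lambda$ is the centered Gaussian density with precision matrix $\Lambda$. The storms form a Poisson process with intensity
$$
\beta u^{-2}du\,dz\,d\sigma\,\delta e^{-\delta\tau}d\tau\,\pi(dv\,d\Lambda),
$$
where $\beta,\delta>0$ and $\pi$ is a probability measure. Integrating out the birth time and lifetime gives
$$
\chi_h=e^{-\delta h}\iint\varphi_\Lambda(z)\wedge\varphi_\Lambda(z+x_2-x_1-hv)\,dz\,\pi(dv\,d\Lambda)>0 .
$$

It remains to check mixing. The positive storm contributions at $(x,t)$ form a Poisson process with intensity $(\beta/\delta)y^{-2}dy$. Those from storms also alive at time $t'$ have this intensity multiplied by $e^{-\delta|t-t'|}$. So one of them attains the maximum with probability $e^{-\delta|t-t'|}$.

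Delete the storms that are alive at both times $0$ and $k$. The probability that this changes any value at either site, at an integer time $t\le0$ or $t\ge k$, is at most $4e^{-\delta k}/(1-e^{-\delta})$. After the deletion, the two time ranges depend on disjoint sets of storms and are independent. The mixing coefficients are therefore $O(e^{-\delta k})$. ∎

## F Proof of Theorem 4.2

We may take the means to be zero. The covariance matrices $\Gamma(k)$ decay faster than every power of $k$. There are also constants $0<c_0\le c_1$ such that a linear combination of the variables $X_t,Y_t$ with coefficient vector $u$ has variance between $c_0\|u\|^2$ and $c_1\|u\|^2$.

**Upper bound.** Let $H^-$ and $H^+$ be the closed linear spans of $(X_t)_{t\le0}$ and $(Y_t)_{t\ge1}$. The matrix $(\operatorname{Cov}(X_{-i},Y_{1+j}))_{i,j\ge0}$ has square-summable entries. By the variance bounds, the orthogonal projection from $H^-$ to $H^+$ is Hilbert–Schmidt. Its singular values satisfy $\rho=\rho_1\ge\rho_2\ge\cdots$ and $\sum_j\rho_j^2<\infty$. For $A\in H^-$ and $B\in H^+$ of unit variance, $\operatorname{Var}(A-B)\ge2c_0/c_1$, so $\rho<1$.

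The singular value decomposition gives orthonormal bases of $H^-$ and $H^+$, which generate $\mathcal F^-$ and $\mathcal F^+$ up to null sets. Under $Q$, they consist of independent standard Gaussian pairs $(A_j,B_j)$ with correlations $\rho_j$, together with variables independent of all the others. Under $\Pi$, all the basis variables are independent.

The likelihood ratio $L_j$ of the $j$th pair satisfies
$$
\log L_j=-\tfrac12\log(1-\rho_j^2)+\tfrac{\rho_j}2\,(N_+^2-N_-^2),\qquad
N_\pm=\frac{A_j\pm B_j}{\sqrt{2(1\pm\rho_j)}} .
$$
Under $Q$, the variables $N_\pm$ are independent and standard normal. Therefore
$$
\mathsf E_QL_j^s=(1-\rho_j^2)^{-s/2}(1-s^2\rho_j^2)^{-1/2}\qquad\text{for }|s|\rho_j<1.\tag{9}
$$

By Kakutani (1948), two product measures with equivalent factors are equivalent, with the product density, if the product of the Hellinger affinities of the factors is positive. The affinities are given by (9) with $s=-1/2$, so $L=\prod_jL_j$. Fatou's lemma and (9) now give $\mathsf E_QL^s<\infty$ whenever $s>0$ and $s\rho<1$. Hence $\xi\le\rho$, and Corollary 3.2 applies.

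**Lower bound.** The correlation between a linear combination of the bivariate process up to time $0$ and one from time $k$ on is at most
$$
c_0^{-1}\Big\{\sum_{j\ge k}(j+1)\|\Gamma(j)\|_F^2\Big\}^{1/2}.
$$
For Gaussian processes, the strong mixing coefficient is at most the supremum of these correlations (Kolmogorov and Rozanov, 1960). So $Q$ is rapidly mixing, as is every finite filtering of it.

Given $0<c<\rho$, choose rational filters for which the filtered $X$ at time $0$ and the filtered $Y$ at time $1$ have correlation $r>c$. For a standard Gaussian pair with correlation $r$, both coordinates exceed $x$ with probability $\exp\{-x^2/(1+r)+o(x^2)\}$. Thus the filtered process has $\lambda_1(1,1)=2/(1+r)$ and $\bar\chi^*\ge r$. Theorem 2.4(2), applied with an exponent between $c$ and $r$, gives $Q(\bar S_n\ge n^c)\to1$. ∎

## G Proof of Theorem 4.3

Let $\kappa_0$ denote the asserted exponent. Then $\min_{\|z\|_1=1}G(z)=1/(1+\kappa_0)$. We have $\kappa_0\ge0$, since otherwise (5) would make the marginal tails lighter than Laplace.

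Exactly $h$ of the pairs have their first coordinate at a time $t\le0$ and their second at a time $t\ge1$. So $L$ is a product of $h$ independent copies of $4e^{\|z\|_1}\varphi(z)$, where $z$ has density $\varphi$. Therefore
$$
\mathsf E_QL^s=\Big(4^s\int e^{s\|z\|_1}\varphi(z)^{1+s}\,dz\Big)^h .
$$
By (5) and the boundedness of $\varphi$, this is finite for $s>0$ if $(1+s)/(1+\kappa_0)>s$, that is, if $s\kappa_0<1$. Hence $\xi\le\kappa_0$, and Corollary 3.2 gives the upper bound.

For the lower bound, take $a,b>0$. On Laplace margins, the event $\{U_0<s^{-a},\ U'_h<s^{-b}\}$ contains, for large $s$, the unit square with lower left corner $(a\log s,b\log s)$. Integrating $\varphi$ over this square and using (5) gives $\lambda_h(a,b)\le G(a,b)$.

The same argument applies in the other three open quadrants after the sign changes $(\pm X,\pm Y)$, which are among the filters in $\bar S_n$. The open quadrants are dense and $G$ is continuous, so one of these four processes has $\bar\chi^*\ge\kappa_0$. Each of them is finitely dependent. Theorem 2.4(2) therefore gives $Q(\bar S_n\ge n^c)\to1$ for $0<c<\kappa_0$. ∎
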